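# Terrain Sets the Speed Limit for Safe Landing on Small Celestial Bodies with Unknown Mass Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees for landing on a small celestial body usually require a known bound on the gravity error or its gradient. This article asks how much descent time is lost without such a bound. We consider translational motion with exact state feedback, limited thrust, glideslope and speed constraints, and a disturbance whose bound is positive but may be arbitrarily small. The controller knows a region containing the body and a bound on its total mass, and it must be safe for every nonnegative mass distribution, with no limit on density. For a convex Lipschitz terrain profile $f$ that stays clear of the glideslope cone, let $L(z)=2+\int_z^{z_0}f(s)s^{-2}\,ds$. Suppose the body lies below the bowl with profile $f$, and the spacecraft starts at rest at a sufficiently high altitude $z_0$. We construct a safe control that covers the last $z$ units of altitude in time $O(\sqrt z\,L(z))$ whenever gravity on the descent axis leaves a prescribed thrust margin. Conversely, suppose mass may occupy the ground below a valley with the same profile. Then, for small $z$, every safe control needs time at least of order $\sqrt z\,L(z)/\log L(z)$ on every body with bounded gravity and mass below the bound. For vertical descents, the speed limit has exact order $\sqrt z/L(z)$. Under these assumptions, the known-gravity rate $\sqrt z$ is attainable if and only if $\int_0^{z_0} f(s)s^{-2}\,ds<\infty$.

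**Keywords:** Spacecraft control, constrained control, gravitational uncertainty, fundamental limits, potential theory

## 1 Introduction

The gravity of a small celestial body is least certain near its surface. Models fitted in orbit can be inaccurate there, particularly over concave terrain (Acciarini and Izzo, 2026). A descending spacecraft can measure the gravity at its current position, but its ability to stop depends on the gravity below that position.

Existing guarantees cover this difference with prior bounds. Dunham et al. (2016) use a high-gain observer for asteroid landing. Arenas-Uribe et al. (2025, 2026) combine such an observer with control barrier functions (CBFs) for glideslope and actuator constraints, and their error bound requires a known constant $c_\delta$ that bounds the squared gradient of the gravity error. Related observer-based CBFs assume a known disturbance rate (Daş and Murray, 2022; Alan et al., 2023). Breeden and Panagou (2023) handle input constraints with known disturbance bounds, and Ornik (2019) computes guaranteed reachable sets from known Lipschitz constants. Wang et al. (2025) need no disturbance bound, but their input is unconstrained.

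This article asks: *if $c_\delta$ is not available, how fast can a spacecraft safely descend the glideslope cone?* The answer depends on the terrain. Over flat or convex ground, all mass pulls downward, so no mass can mask another. In a pit, the walls pull upward and can mask mass under the landing site. We show that one integral of the terrain profile measures this effect. To our knowledge, no earlier work bounds the safe descent time in this setting from above or below. Karaman and Frazzoli (2012) study a different speed limit, which is caused by random obstacles.

Section 4 bounds the gravity ahead of the spacecraft using the gravity already encountered. Section 5 turns this bound into a control that satisfies the state and actuator constraints for every admissible body. Section 6 contains the main contribution, which shows that no safe control can be much faster, whatever three-dimensional path it takes. Section 7 evaluates the bounds for several terrains.

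Several ideas come from other fields. Using positivity of mass to bound gravity gradients goes back to Bott and Smith (1958). The integral condition and the type of barrier used in Proposition 2 are familiar from the Hopf–Oleinik boundary lemma (Widman, 1967; Apushkinskaya and Nazarov, 2016). Section 4 uses classical stable analytic continuation (see Demanet and Townsend, 2019; Trefethen, 2020). The use of a square-root harmonic-measure estimate to limit a growth rate follows Kesten (1987).

## 2 Notation

The Euclidean norm is $\|\cdot\|$, an open ball or disk is $B(x,\rho)$, the Laplacian is $\Delta$, and $h_+\triangleq\max\{h,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed problem data, but never on the altitude $z$. Symbols introduced within a proof are local to it.

## 3 Problem Formulation

### 3.1 Equations of Motion

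We use an asteroid-fixed frame with the landing site at the origin and local vertical $e=(0,0,1)$. The translational model of Arenas-Uribe et al. (2026), with an added disturbance, is
$$
\dot r=v,\qquad \dot v=a(r,v)+G_m(r)+u+d,\qquad r(0)=z_0e,\quad v(0)=0. \tag{1}
$$
Here, $a$ is the known Coriolis and centrifugal acceleration, $u$ is the thrust acceleration, and $d$ is measurable with $\|d(t)\|\le\varepsilon$, where $\varepsilon>0$. With the gravitational constant absorbed into the mass,
$$
G_m(r)\triangleq\int\frac{y-r}{\|y-r\|^3}\,dm(y).
$$
The unknown $m$ belongs to the set $\mathcal M$ of nonnegative measures of total mass at most $M$ on a known compact set $\mathcal B$. For $\theta\in(0,\pi/2)$, the glideslope cone without its apex is
$$
\mathcal C\triangleq\{r\ne0: r_3\ge\|r\|\cos\theta\}.
$$

The *terrain profile* is a convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and Lipschitz constant $S<\cot\theta$.

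**Assumption 1.** Every $y\in\mathcal B$ satisfies $\|y\|\le z_0/2$ and $y_3\le f\big(\sqrt{y_1^2+y_2^2}\big)$.

Since $S<\cot\theta$, a positive angle separates $\mathcal B$ from $\mathcal C$. Thus,
$$
\|r-y\|\ge c(\|r\|+\|y\|),\qquad r\in\mathcal C,\quad y\in\mathcal B. \tag{2}
$$
The next assumption is needed only in Section 6.

**Assumption 2.** There exist $R>0$ and $c_0\in(0,1]$ such that $\mathcal B$ contains $\{y:\|y\|\le R,\ y_3\le c_0f(|y_1|)\}$.

Both a round pit and a straight valley with profile $f$ fit these assumptions. For $z\in(0,z_0]$, define
$$
L(z)\triangleq2+\int_z^{z_0}\frac{f(s)}{s^2}\,ds,
$$
which satisfies $-S/z\le L'(z)\le0$.

### 3.2 Soft-Landing Problem

A *controller* is a deterministic causal map from the history of $(r,v)$ to $u$ for which (1) has unique solutions. The spacecraft *lands* at $t_{\rm l}<\infty$ if $(r,v)\to0$ as $t\to t_{\rm l}$. Otherwise, $t_{\rm l}=\infty$. Let $A,v_{\rm m}>0$. A controller is *safe* if, for every $m\in\mathcal M$ and every admissible $d$, the solution exists on $[0,t_{\rm l})$ and satisfies:

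(O1) $\|u(t)\|\le A$ on $[0,t_{\rm l})$.

(O2) $r(t)\in\mathcal C$ and $\|v(t)\|\le v_{\rm m}$ on $[0,t_{\rm l})$.

A safe controller may stop and hover, since some bodies in $\mathcal M$ admit no landing. The *descent time* $T(z)$ is the time from the first instant at which $r_3=z$ until landing, with $T(z)=\infty$ if there is no landing. Finally, define
$$
a_0\triangleq\max\{\|a(r,v)\|:\|r\|\le2z_0,\ \|v\|\le v_{\rm m}\}.
$$

## 4 Gravity Bound Ahead of the Spacecraft

A gravity bound that holds above altitude $z$ remains almost valid for a further distance of order $z/L(z)^2$.

**Proposition 1.** *Let Assumption 1 hold, and let $\gamma,\eta>0$. There exists $c_1\in(0,1]$ with the following property. If $m\in\mathcal M$, $z\in(0,z_0]$, and $\|G_m(se)\|\le\gamma$ for all $s\ge z$, then*
$$
\|G_m(se)\|\le\gamma+\eta\quad\text{for all } s\ge z-c_1z/L(z)^2 .
$$

*Proof.* Define $H(s)\triangleq s\int(s+\|y\|)^{-3}dm(y)$. For $s\in[z,z_0]$, Assumption 1 and (2) give
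$$
H(s)\le-e^\top G_m(se)+\int\frac{y_3\,dm}{\|se-y\|^3}\le\gamma+C\int\frac{f(\|y\|)\,dm}{(s+\|y\|)^3}.
$$
Since $f$ is nondecreasing, letting $b=s+\|y\|$ yields
$$
\frac{f(\|y\|)}{b^3}\le\frac{27}{\log2}\int_b^{2b}\frac{f(x)\,dx}{x(x+\|y\|)^3}.
$$
Hence, $H(s)\le\gamma+C\int_s^{3z_0}f(x)x^{-2}H(x)\,dx$. The part of this integral over $[z_0,3z_0]$ is bounded because $H(x)\le M/x^2$. Gronwall's inequality therefore implies
$$
H(z)\le Ce^{CL(z)}. \tag{3}
$$

Next, for complex $\zeta$, let $q_y(\zeta)=(\zeta-y_3)^2+y_1^2+y_2^2$. By (2), there is a constant $c'\in(0,1)$ such that $|q_y(\zeta)-q_y(z)|\le q_y(z)/2$ for all $\zeta\in B(z,c'z)$ and $y\in\mathcal B$. Thus,
$$
G_m(\zeta e)=\int(y-\zeta e)\,q_y(\zeta)^{-3/2}dm
$$
is holomorphic on this disk, with derivative bounded by $CH(z)/z$. By (3), the subharmonic function $\log(\|G_m(\zeta e)\|/\gamma)$ is at most $CL(z)$ on the disk. It is nonpositive on the radius $[z,z+c'z)$.

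In the disk slit along this radius, the harmonic measure of the circle at $z-h$ is $\frac4\pi\arctan\sqrt{h/(c'z)}$. The maximum principle gives
$$
\|G_m((z-h)e)\|\le\gamma\exp\big(CL(z)\sqrt{h/z}\big),\qquad 0\le h<c'z .
$$
Taking $c_1$ sufficiently small completes the proof. ∎

## 5 Control for Safe Descent

Let $\gamma_0$ be the largest gravity for which landing is required, and assume that
$$
\gamma_0\ge4M/z_0^2,\qquad \eta\triangleq\tfrac16(A-a_0-\gamma_0-3\varepsilon)>0. \tag{4}
$$
The first condition ensures that $\|G_m(se)\|\le\gamma_0$ for all $s\ge z_0$. Let $c_1$ be given by Proposition 1 for this $\eta$ and $\gamma=\gamma_0+2\varepsilon+3\eta$. Consider the speed profile
$$
v_{\rm r}(s)\triangleq k\sqrt s/L(s), \tag{5}
$$
which satisfies $0<v_{\rm r}v_{\rm r}'\le k^2(1+S)/8$. Select $k>0$ such that $k^2(1+S)\le2\eta c_1$ and $k\sqrt{z_0}\le v_{\rm m}$.

For a reference altitude $s(t)$, let $\lambda\triangleq\lambda_0s^3$ and $k_p\triangleq\eta/(16A)$, where $\lambda_0>0$. The control is
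$$
p\triangleq\frac{k_p(r-se)}{\lambda^2},\qquad \sigma\triangleq\frac{v-\dot se}{\lambda}+p,\qquad u=-a(r,v)+\ddot se-\sigma. \tag{6}
$$
The feedback term $\sigma$ also serves as the gravity estimate. The reference follows three rules:

1. Hold $s=z_0$ for the time $\lambda_0z_0^3\log(1+2\gamma_0/\eta)$.
2. Apply $\ddot s=-\eta$ until $\dot s=-v_{\rm r}(s)$, and then follow $\dot s=-v_{\rm r}(s)$.
3. If $\|\sigma\|$ ever reaches $\gamma_0+\varepsilon+2\eta$, abort: apply $\ddot s=\eta$ until $\dot s=0$, and hold $s$ thereafter.

The choice of $k$ ensures that $|\ddot s|\le\eta$ and $|\dot s|\le v_{\rm r}(s)\le v_{\rm m}/2$. Without an abort, the reference joins the profile (5) above altitude $z_0/2$.

**Theorem 1.** *Let Assumption 1 and (4) hold, and let $\lambda_0$ be sufficiently small. Then:*

*(a) The controller (6) is safe.*

*(b) If $\|G_m(se)\|\le\gamma_0$ for all $s>0$, then the spacecraft lands for every admissible $d$, and*
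$$
T(z)\le C\sqrt z\,L(z),\qquad 0<z\le z_0/4,
$$
*where $C$ is independent of $m$ and $d$.*

*Proof.* Consider the maximal interval on which $s>0$, $\|\sigma\|<A$, and $\|p\|<2A$. On this interval, $\|r-se\|\le2A\lambda^2/k_p$ and $\|v-\dot se\|\le3A\lambda$. For small $\lambda_0$, it follows that $\|r-se\|\le\frac s2\sin\theta$, $\|v\|\le v_{\rm m}$, and $|\dot\lambda|\le k_p/5$. In particular, (O2) holds. Differentiating (6) gives
$$
\lambda\dot p=k_p(\sigma-p)-2\dot\lambda p,\qquad
\lambda\dot\sigma=G_m(r)+d-\sigma+k_p(\sigma-p)-\dot\lambda(\sigma+p).
$$
The first equation shows that $\|p\|$ cannot reach $2A$. The last two terms of the second have total norm at most $4k_pA=\eta/4$.

Let $\bar G\triangleq G_m(se)$. By (2), $\|G_m'\|\le CM/s^3$ on the segment from $se$ to $r$. Thus, $\|G_m(r)-\bar G\|+\lambda\|\dot{\bar G}\|\le\eta/4$ for small $\lambda_0$, uniformly in $m$. Consequently,
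$$
\Big\|\lambda\frac{d}{dt}(\sigma-\bar G)+(\sigma-\bar G)\Big\|\le\varepsilon+\eta/2. \tag{7}
$$
During the initial hold, (7) and $\sigma(0)=0$ give $\|\sigma-(1-e^{-t/\lambda})\bar G\|\le\varepsilon+\eta/2$, so no abort occurs. From the end of the hold onward, (7) gives
$$
\|\sigma-\bar G\|\le\varepsilon+\eta. \tag{8}
$$

For (a), note that (8) implies $\|\bar G\|\le\gamma$ up to any abort. An abort at reference altitude $s$ has stopping distance at most $v_{\rm r}(s)^2/(2\eta)\le c_1s/L(s)^2$. Hence, Proposition 1 gives $\|\bar G\|\le\gamma+\eta$ throughout, and
$$
\|\sigma\|\le\gamma_0+3\varepsilon+5\eta=A-a_0-\eta .
$$
This proves (O1). It also shows that the interval can end in finite time only if $s\to0$, in which case $(r,v)\to0$.

For (b), (8) rules out an abort. When $r_3=z$, we have $s\le2z$. Since $L(s)\le L(2z)+S\log(2z/s)$ for $s\le2z$,
$$
T(z)\le\int_0^{2z}\frac{L(s)}{k\sqrt s}\,ds\le C\sqrt z\,L(z).\qquad∎
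$$

If a bound on $\|G_m'\|$ along the axis is known, as in Arenas-Uribe et al. (2026), then the conclusion of Proposition 1 holds with $L$ replaced by 2. The same control then gives $T(z)=O(\sqrt z)$, which is the best order possible with bounded acceleration. Thus, $L$ is the cost that Theorem 1 pays for not knowing $c_\delta$.

## 6 Limits on Every Safe Control

Throughout this section, Assumptions 1 and 2 hold. We fix a safe controller and a body $m_0\in\mathcal M$ such that
$$
m_0(\mathcal B)<M,\qquad \sup_{\mathcal C}\|G_{m_0}\|<\infty. \tag{9}
$$
Every bounded density of mass less than $M$ satisfies (9). The *nominal flight* is the solution with $m=m_0$ and $d=0$. Constants may depend on $m_0$, but not on the controller. We show that if the nominal flight is too fast, then the controller is unsafe on a body that it cannot distinguish from $m_0$ in time.

### 6.1 Hidden Mass

For a given altitude $z$, define
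$$
\ell\triangleq z/3,\qquad w\triangleq\frac{r_3+ir_1}{\ell},\qquad \xi\triangleq\frac1{w+1}.
$$
A polynomial $P$ in $\xi$ defines the potential $U\triangleq\ell\operatorname{Re}P$, which is a line multipole below the landing site. In the coordinates $(r_3,r_1)$, its field $\nabla U$ is the complex number $\overline{dP/dw}$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that is supported in $B(0,R)$ and equals 1 on $B(0,R/2)$.

A nonzero compactly supported positive mass cannot have zero field on an open set connected to infinity (see Chruściel, 2016). Nevertheless, a small positive mass can closely imitate a very large multipole. Appendix A contains the proof.

**Proposition 2.** *For each $\alpha>0$, there exists $c_2>0$ such that the following holds for all sufficiently small $z$. If $\max_{|\xi|\le4}|P|\le c_2e^{c_2L(z)}$, then there is a nonnegative measure $m_1$ on $\mathcal B$ such that*
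$$
m_1(\mathcal B)\le\alpha,\qquad \sup_{\mathcal C}\|G_{m_1}-\chi\nabla U\|\le\alpha .
$$

Fix $\alpha=\min\{\varepsilon/2,\,M-m_0(\mathcal B)\}$. Except in the statements of theorems and the corollary, and in the proof of Proposition 2, we now take $\ell$ as the unit of length and
$$
A_1\triangleq A+a_0+\varepsilon+\sup_{\mathcal C}\|G_{m_0}\|
$$
as the unit of acceleration. The unit of time is $\sqrt{\ell/A_1}$, and $\varepsilon\le1$ remains independent of $z$. Let $n\triangleq\lfloor c_3L(z)\rfloor$, where $c_3>0$ is so small that, for large $n$, Proposition 2 applies whenever
$$
\max_{|\xi|\le4}|P|\le100^n. \tag{10}
$$

**Proposition 3.** *Let $z$ be small and $n$ be large. Suppose that $P$ satisfies (10), and that $|dP/dw|\le\varepsilon/2$ along the nominal flight on $[0,t_*]$. Then some admissible pair $(m,d)$ reproduces the nominal flight on $[0,t_*]$, and its solution subsequently satisfies*
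$$
\big|\ddot w-\overline{dP/dw}\big|\le1\quad\text{whenever }\operatorname{Re}w\le3. \tag{11}
$$

*Proof.* Let $m=m_0+m_1\in\mathcal M$. On $[0,t_*]$, let $d$ equal $-G_{m_1}$ evaluated along the nominal flight, and let $d=0$ afterward. Then $\|d\|\le\varepsilon$, and causality and uniqueness imply that the two flights agree on $[0,t_*]$. If $\operatorname{Re}w\le3$, then (O2) gives $\|r\|\le z/\cos\theta<R/2$, so $\chi=1$. The accelerations other than $\nabla U$ have total norm at most $A_1$. ∎

### 6.2 Vertical Descent

In the *vertical model*, the spacecraft is confined to the axis, and only the third component of (1) is retained. The proofs of Proposition 1 and Theorem 1 apply to this model with $G_m$ replaced by its third component. The profile (5) then has optimal order.

**Theorem 2.** *Let Assumptions 1 and 2 and (9) hold, and let $z$ be sufficiently small. For every safe controller of the vertical model, the nominal flight satisfies $\|v\|\le C\sqrt z/L(z)$ when it first reaches altitude $z$.*

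*Proof.* Let $V$ be the scaled speed at that instant, and let $h=3-w$. Since $|\ddot h|\le1$ below that altitude, safety requires $V^2\le6$. This suffices if $n$ is bounded.

For large $n$, let $\tau_n$ be the Chebyshev polynomial of degree $n$, and define $P$ by $P|_{\xi=0}=0$ and $dP/d\xi=8\varepsilon\tau_n(8\xi-1)$. Then $|P|\le32\cdot67^n$ for $|\xi|\le4$, which gives (10). Moreover,
$$
dP/dw=-8\varepsilon\xi^2\tau_n(8\xi-1)
$$
has modulus at most $\varepsilon/2$ for $w\ge3$. Thus, Proposition 3 applies.

For $h\in[0,3]$, we have $\xi\ge\frac14+\frac h{16}$. Since $\tau_n(1+x)\ge1+n^2x$ for $x\ge0$, (11) implies $\ddot h\ge\varepsilon n^2h/4-1$. As long as $\dot h>0$,
$$
\dot h^2\ge V^2+\varepsilon n^2h^2/4-2h\ge V^2-4/(\varepsilon n^2).
$$
If $V>2/(\sqrt\varepsilon\,n)$, then the spacecraft hits the ground with nonzero speed, which contradicts safety. Restoring units proves the result. ∎

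### 6.3 Arbitrary Trajectories

Theorem 2 leaves open the possibility of descending faster by first surveying the field sideways. To account for every such maneuver, we measure what the spacecraft has explored by the logarithmic capacity of its projected path.

Let $t_0$ be the first time at which the nominal flight reaches altitude $z$. For a lower bound on time, it suffices to treat the case in which the scaled descent time satisfies $T\le L(z)$. In the original units, this time tends to zero with $z$, so the speed limit keeps $r$ in $B(0,R/2)$ after $t_0$ for small $z$. Setting $w=0$ after landing, we obtain
$$
|\ddot w|\le1,\qquad |\dot w(t)|\le(t_{\rm l}-t)_+\le L(z),\qquad t\ge t_0. \tag{12}
$$
For $t\ge t_0$, define the continuum
$$
\Gamma_t\triangleq\{\operatorname{Re}w\ge3\}\cup\{\infty\}\cup w([t_0,t]).
$$
In the $\xi$-plane, $\Gamma_{t_0}$ is the disk $|\xi-\frac18|\le\frac18$.

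Consider any compact connected $\Gamma\supset\Gamma_{t_0}$ in the $\xi$-plane. Let $\Phi$ map the unbounded component of its complement conformally onto the exterior of the unit disk, with $\Phi(\xi)\sim\xi/\operatorname{cap}\Gamma$ at infinity. The Green function is $g\triangleq\log|\Phi|$, extended by zero. We use the following classical facts (Pommerenke, 1975; Ransford, 1995).

- There is a probability measure $\nu$ on $\Gamma$ with $g(\xi)=\int\log|\xi-\xi'|\,d\nu(\xi')-\log\operatorname{cap}\Gamma$. Also, $\operatorname{cap}\Gamma\ge\frac14\operatorname{diam}\Gamma$.
- Löwner's inequality states that $|(\Phi^{-1})'(\zeta)|\ge(1-|\zeta|^{-2})\operatorname{cap}\Gamma$.
- The Faber polynomial $F_n$, which is the polynomial part of $\Phi^n$, satisfies $F_n=\Phi^n+\sum_{j\ge1}b_j\Phi^{-j}$. The Grunsky inequality gives $\sum_j j|b_j|^2\le n$.

By monotonicity, $\operatorname{cap}\Gamma\ge\frac18$. Thus, Löwner's inequality gives $|\nabla_\xi g|\le4/g$, and
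$$
|g(\xi)^2-g(\xi')^2|\le8|\xi-\xi'|,\qquad g(\xi)\le(\log|8\xi-1|)_+ . \tag{13}
$$
We also regard $g$ and $\Phi$ as functions of $w$. The map $w\mapsto\xi$ is 1-Lipschitz on $\operatorname{Re}w\ge0$, and $g\le\log7$ there.

Let $g_t$ and $\nu_t$ correspond to $\Gamma_t$. The next result limits how far the spacecraft's momentum may carry it into unexplored space. It is proved in Appendix A.

**Proposition 4.** *There is an absolute constant $K$ such that the following holds for small $z$ and large $n$. If (12) holds and $t\ge t_0$, then*
$$
g_t(w(t'))<\delta\triangleq\frac{K\log n}{n}\quad\text{for all }t'\in\big[t,\ t+|\dot w(t)|/4\big].
$$

We can now prove the main result.

**Theorem 3.** *Let Assumptions 1 and 2 and (9) hold. There exists $c>0$ such that, for every safe controller of (1) and all sufficiently small $z$, the nominal flight satisfies*
$$
T(z)\ge c\,\frac{\sqrt z\,L(z)}{\log L(z)} .
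$$

*Proof.* We may assume (12). It implies $T\ge\sqrt6$ in scaled units, which suffices if $n$ is bounded. For large $n$, define
$$
s_j\triangleq\max\{|\dot w(t_j)|/4,\ 1/n\},\qquad t_{j+1}\triangleq t_j+s_j,
$$
and stop at the first index $J$ with $t_J\ge t_{\rm l}$. By (12), $\sum_{j<J}s_j\le T+1/n$.

The arc $I_j\triangleq w([t_j,t_{j+1}])$ lies within distance $5s_j^2$ of $w(t_j)$. Moreover, $g_{t_j}\le\delta$ on $I_j$. This follows from (13) if $s_j=1/n$, and from Proposition 4 otherwise.

If $\xi_0\in\Gamma_t$, then Jensen's formula and (13) give
$$
\nu_t\big(\overline{B(\xi_0,\rho)}\big)\log2\le\max_{|\xi-\xi_0|=2\rho}g_t\le4\sqrt\rho .
$$
Hence, $\nu_{t_{j+1}}(I_j)\le14s_j$. Since $g_{t_j}$ and $g_{t_{j+1}}$ vanish on $\Gamma_{t_j}$, the integral representation of $g$ and Fubini's theorem yield
$$
\log\frac{\operatorname{cap}\Gamma_{t_{j+1}}}{\operatorname{cap}\Gamma_{t_j}}=\int g_{t_j}\,d\nu_{t_{j+1}}\le14\,\delta s_j .
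$$

The initial capacity is $\frac18$. The final continuum contains $\xi=0$ and the landing site $\xi=1$, so its capacity is at least $\frac14$. Summing over $j$ gives $\log2\le14\delta(T+1/n)$. Thus, $T\ge cn/\log n$, and restoring units completes the proof. ∎

Since $L/\log L$ is bounded exactly when $L$ is bounded, Theorems 1 and 3 give the following characterization.

**Corollary 1.** *Let Assumptions 1 and 2, (4), and (9) hold, and suppose that $\|G_{m_0}(se)\|\le\gamma_0$ for all $s>0$. There is a safe controller whose nominal flight satisfies $T(z)=O(\sqrt z)$ as $z\to0$ if and only if*
$$
\int_0^{z_0}\frac{f(s)}{s^2}\,ds<\infty .
$$

## 7 Examples

Each example assumes the hypotheses of Corollary 1.

**Example 1.** Let $f=0$, or let $f(s)$ be proportional to $s^{1+\beta}$ near zero, where $\beta>0$. These profiles describe a plain and a smooth bowl. Then $L$ is bounded, so removing $c_\delta$ costs only a constant factor in time. Theorem 1 does not use Assumption 2, so its $O(\sqrt z)$ bound also covers any site with a supporting plane, including every site on a convex body.

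**Example 2.** Let $f(s)=Ss$ with $S>0$, which describes a conical pit or a V-shaped valley. Then $L(z)=2+S\log(z_0/z)$. Up to constants, the best safe descent time lies between
$$
\frac{\sqrt z\,\log(z_0/z)}{\log\log(z_0/z)}\qquad\text{and}\qquad\sqrt z\,\log(z_0/z).
$$
In particular, no safe controller can finish the nominal flight with constant deceleration. This holds however shallow the pit, however large the thrust limit, and however small $\varepsilon>0$ is.

**Example 3.** Let $f(s)=s/\log(z_0/s)$ near zero. Then $L(z)$ has order $\log\log(z_0/z)$. Thus, a continuously differentiable surface does not guarantee the rate $\sqrt z$.

## 8 Conclusions

In the translational model (1), a prior bound on the gravity gradient can be replaced by knowledge of the body's shape and a bound on its mass. A fixed speed profile with an abort rule then satisfies the glideslope, speed, and thrust constraints for every mass distribution. Under the assumptions of Corollary 1, the loss in descent time is bounded exactly when the terrain integral converges.

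The order of the speed limit is exact for vertical descents. For general trajectories, a factor $\log L$ separates Theorems 1 and 3, and we have not removed it. The lower bounds are asymptotic as $z\to0$ and use mass distributions with no uniform density bound, so they do not apply when such a bound is known. The control (6) uses exact state measurements and gains that grow as the altitude decreases. Measurement noise and attitude constraints are not treated.

## Appendix A: Proofs of Propositions 2 and 4

*Proof of Proposition 2.* We work in the original units and in the $(y_3,y_1)$-plane, with radius $\varrho$. Define
$$
F(\varrho)\triangleq c_0f\Big(\frac{\varrho}{2+2S}\Big),\qquad E(\varrho)\triangleq\exp\Big(\frac18\int_\varrho^R\frac{F(x)}{x^2}dx\Big),\qquad h\triangleq E(\varrho)\,(F(\varrho)-y_3).
$$
The function $F$ is convex, and $0\le F/\varrho\le F'\le\frac12$. Hence,
$$
E(\varrho)\le(R/\varrho)^{1/16}\ \text{ for }\varrho\le R,\qquad E(\ell)\ge ce^{cL(z)}. \tag{14}
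$$
If $0<y_3<F(\varrho)$, then $|y_1|\ge\varrho/2$. Therefore, $\{h>0\}\subset\{y_3\le c_0f(|y_1|)\}$.

Direct differentiation gives
$$
|E'|\le\frac{F'E}{8\varrho},\qquad \Delta E\ge-\frac{F'E}{8\varrho^2},\qquad \Delta F\ge\frac{F'}{\varrho},
$$
with Laplacians taken in the distributional sense. Since $F-y_3\le\frac32\varrho$ and $\|\nabla(F-y_3)\|\le\frac32$, it follows that on $\{h>0\}$,
$$
\Delta h\ge\Big(1-\frac38-\frac3{16}\Big)\frac{F'E}{\varrho}\ge0 .
$$
Thus, the continuous function $h_+$ is subharmonic on the plane. So is
$$
V\triangleq\sqrt{h_+^2+h_0^2}-h_0,\qquad h_0\triangleq\ell E(\ell).
$$
On the disk $D\triangleq\{|w+1|\le\frac12\}$, we have $ch_0\le h\le Ch_0$ and $\partial_\varrho h\ge(\frac{\sqrt3}2-\frac3{32})E$. Consequently,
$$
\Delta V\ge\frac{h_0^2\|\nabla h\|^2}{(h^2+h_0^2)^{3/2}}\ge\frac{cE(\ell)}{\ell}\quad\text{on }D. \tag{15}
$$

Let $\tilde U$ be $U$ multiplied by a fixed smooth function of $w$ that equals 0 for $|w+1|\le\frac13$ and 1 for $|w+1|\ge\frac12$. Let $N=\max_{|\xi|\le4}|P|$. Then $\Delta\tilde U$ is supported in $D$, and Cauchy's estimates give
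$$
|\tilde U|\le C\ell N,\qquad \|\nabla\tilde U\|\le CN(1+|w|)^{-2},\qquad |\Delta\tilde U|\le CN/\ell .
$$
Let $\alpha'>0$. By (15), $W\triangleq\alpha'V-\tilde U$ is subharmonic if $N\le c\alpha'E(\ell)$. By (14), this condition follows from the hypothesis when $c_2$ is small. The same estimates give
$$
|W|+\|\nabla W\|\le C\alpha'(R/\varrho)^{1/16},\qquad\varrho\le R. \tag{16}
$$

Extend $W$ to $\mathbb R^3$ independently of $y_2$, and define $m_1\triangleq\chi\Delta W/(4\pi)$. This measure is nonnegative, and Assumption 2 shows that it is supported in $\mathcal B$. Moreover,
$$
4\pi m_1=\Delta(\chi W)-q,\qquad q\triangleq2\nabla\chi\cdot\nabla W+W\Delta\chi,
$$
and (16) gives $\|q\|_{L^4}\le C\alpha'$. Since $\|y\|^{-2}$ is locally in $L^{4/3}$, Hölder's inequality bounds both the mass and the field of $q$ by $C\alpha'$.

The measure $\Delta(\chi W)/(4\pi)$ has total mass zero and field $-\nabla(\chi W)$. Near each point of $\mathcal C$, we have $W=-U$, so this field is $\chi\nabla U+U\nabla\chi$. Finally, $|U|\le C\alpha'\ell E(\ell)\le C\alpha'$ on $\mathcal C$. Choosing $\alpha'$ small proves the result. ∎

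*Proof of Proposition 4.* We construct a field that is hidden along the past flight and then pulls the spacecraft along a ridge of its potential. We take $K$ large, and then $n$ large depending on $K$, $\varepsilon$, and $c_3$. Constants in this proof are absolute.

Suppose that $g_t(w(t'))$ first reaches $\delta$ at a time $t_q$ in the stated interval. Define
$$
q\triangleq w(t_q),\qquad \hat v\triangleq\dot w(t_q)/|\dot w(t_q)|,\qquad \rho\triangleq\tfrac16\operatorname{dist}(q,\Gamma_t),
$$
where distance is measured in the $w$-plane. By (12), the velocity on $[t,t_q]$ stays within $|\dot w(t)|/4$ of $\dot w(t)$. Thus, $w([t,t_q])$ lies in the *backward* half-plane $\operatorname{Re}((w-q)/\hat v)\le0$. Together with (13), this velocity bound also gives
$$
\delta^2/48\le\rho\le\min\{1/2,\ |\dot w(t_q)|^2\}. \tag{17}
$$

*Step 1: Flatten the boundary of the explored set.* The inverse of $\log\Phi$ for $\Gamma_t$ is univalent on the disk of radius $\delta$ about $\log\Phi(q)$. Koebe's quarter theorem gives $|\nabla g_t(q)|\ge\delta/(24\rho)$. Since $g_t$ is positive and harmonic on $B(q,\rho)$, its first and second derivatives on $B(q,\rho/2)$ are bounded by $C\delta/\rho$ and $C\delta/\rho^2$.

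By the choice of $t_q$, the angle between $\hat v$ and $\nabla g_t(q)$ is at most $\pi/2$. Let $q'$ lie on their bisector at distance $k_1\rho$ from $q$. For suitable small absolute constants $k_1,k_2,k_3>0$,
$$
g_t(q')\ge(1+2k_2)\delta,\qquad g_t\le(1+k_2)\delta\ \text{ on }B(q,k_3\rho).
$$

Let $\Gamma$ be the union of $\Gamma_{t_q}$ and the closed backward half of $B(q,k_3\rho)$. From now on, $g$, $\Phi$, and $F_n$ correspond to $\Gamma$. Since $g_t\le(1+k_2)\delta$ on $\Gamma$, the maximum principle gives $g\ge g_t-(1+k_2)\delta$. Hence, $g(q')\ge k_2\delta$. The open forward half of $B(q,\rho)$ misses $\Gamma$, so Harnack's inequality gives $g(q+k_3\rho\hat v/2)\ge c\delta$.

Let $\phi$ be a branch of $n\log\Phi$ on the forward half of $B(q,k_3\rho)$. It is univalent, and its real part is positive and tends to zero on the diameter. Schwarz reflection extends it to a univalent function on the whole disk, with $\hat v\phi'(q)=1/\mu$ for some $\mu>0$.

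Koebe's growth theorem gives $cn\delta\le\rho/\mu$. Since $|\operatorname{Re}\phi|\le n\log17$ by (13), the quarter theorem gives $\rho/\mu\le Cn$. Using (17) and the distortion theorem, we obtain
$$
n^{-3}\le\mu\le\frac{C\rho}{K\log n},\qquad |\mu\hat v\phi'-1|\le\frac CK\ \text{ on }B(q,20\mu\log n). \tag{18}
$$

*Step 2: Choose the hidden field.* The Grunsky and Cauchy–Schwarz inequalities give $|F_n-\Phi^n|\le\sqrt{n/(2g)}$, which is at most $n$ where $g\ge1/n$. By the maximum principle, $|F_n|\le n+e^3$ where $g\le3/n$. These bounds and (13) show that $F_n$ satisfies (10). Cauchy's estimate on $\xi$-disks of radius $3/(8n^2)$, together with (13), shows that for $\operatorname{Re}w\ge0$,
$$
\Big|\frac{dF_n}{dw}\Big|\le Cn^3\ \text{ if }ng\le2,\qquad \Big|\frac{d(F_n-\Phi^n)}{dw}\Big|\le Cn^3\ \text{ if }ng\ge2. \tag{19}
$$

By (17) and (18), $|\dot w(t_q)|^2\ge cK\mu\log n$. Hence, the nominal velocity changes by a relative amount at most $C/K$ over the next $6\mu\log n$ units of distance. Therefore, $\operatorname{Re}\phi$ increases from 0 to $4\log n$ along the nominal flight. It reaches this value at a time $t_*$ and a point $w_*\in B(q,5\mu\log n)$. Define
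$$
v_*\triangleq\dot w(t_*),\qquad b_0\triangleq\mu/|v_*|^2,\qquad \Lambda\triangleq\varepsilon\mu n^{-4}/8 .
$$
By (12), (17), and (18), $n^{-3}L(z)^{-2}\le b_0\le C/(K\log n)$.

The ray from $w_*$ in the direction $v_*$ reaches a point $w_1$ where $\Lambda e^{\operatorname{Re}\phi(w_1)}=|v_*|^2$ after a distance $N\mu$, where
$$
N=(1+O(1/K))\log\frac8{\varepsilon b_0}\le7\log n .
$$
This segment lies in the disk in (18). As $n\to\infty$, we have $N\to\infty$ and $b_0N^2\to0$.

Let $P\triangleq\Lambda e^{-i\operatorname{Im}\phi(w_1)}F_n$, which satisfies (10). Along the nominal flight up to $t_*$, (18) and (19) give
$$
|dP/dw|\le C\Lambda n^3+2\Lambda n^4/\mu\le\varepsilon/2 .
$$
We now follow the flight supplied by Proposition 3, which must satisfy (O2) because the controller is safe.

*Step 3: Entry into the field.* Use the time unit $\mu/|v_*|$, and define
$$
\zeta\triangleq\frac{(w-w_1)|v_*|}{\mu v_*},\qquad \omega\triangleq\phi-\phi(w_1).
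$$
The flight starts at $\zeta=-N$ with $\dot\zeta=1$. While $ng\ge2$, (11) and (19) give
$$
\Big|\ddot\zeta-\overline{e^{\omega}\,d\omega/d\zeta}\Big|\le2b_0. \tag{20}
$$
By (18), $|d\omega/d\zeta-1|\le C/K$ for $|\zeta|\le N+2$.

Let $x$ solve $\ddot x=e^x$ with the same initial conditions, and shift time so that $x(0)=0$. Since $\dot x\ge1$, the initial time $s_0$ is at least $-N$, and $x(s)\le s$ on $[s_0,0]$. Also, $\dot x(0)^2=3-2e^{-N}$.

Let $D\triangleq|\zeta-x|$. While $D\le1$ and $s\le0$, we have $ng\ge4\log n-2$ and $|\omega-x|\le D+C(1+|x|)/K$. Therefore,
$$
|\ddot\zeta-\ddot x|\le Ce^{s/2}(D+1/K)+2b_0 .
$$
Integrating twice yields
$$
D(s)\le b_0N^2+C\int_{s_0}^s|s'|e^{s'/2}\big(D(s')+1/K\big)ds' .
$$
Gronwall's inequality and the acceleration bound give $D+|\dot\zeta-\dot x|\le C(1/K+b_0N^2)$ on $[s_0,0]$. Thus, at time 0, $(\zeta,\dot\zeta)$ is arbitrarily close to $(0,\sqrt3)$ for large $K$ and $n$.

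*Step 4: The spacecraft cannot leave the ridge.* Continue $\omega=X+iY$ analytically along the flight, and write its local inverse as $\zeta=\psi(\omega)$. Since $g\le\log7<\pi$, the function $\psi$ is univalent on the disk of radius $ng$ about the current value of $\omega$. While $ng\ge4\log n$, Bieberbach's second-coefficient bound gives
$$
|\psi_{\omega\omega}/\psi_\omega|\le4/(ng)\le1/\log n .
$$
Define
$$
\beta\triangleq\arg\dot\omega,\qquad \kappa\triangleq e^X/|\dot\zeta|^2,\qquad b\triangleq b_0|\psi_\omega|/|\dot\zeta|^2,
$$
and let a prime denote differentiation with respect to arc length in the $\omega$-plane. Since $\dot\zeta=\psi_\omega\dot\omega$, (20) becomes $(\log\dot\zeta)'=\kappa e^{-i(Y+\beta)}+O(b)$. Hence, $X'=\cos\beta$, $Y'=\sin\beta$, and
$$
\begin{aligned}
\beta'&=-\kappa\sin(Y+\beta)+O(b+1/\log n),\\
(\log\kappa)'&=\cos\beta-2\kappa\cos(Y+\beta)+O(b),\\
(\log b)'&=-2\kappa\cos(Y+\beta)+O(b+1/\log n).
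\end{aligned} \tag{21}
$$

Let $Q\triangleq3Y^2+2Y\beta+6\beta^2$. Along the linear system $Y'=\beta$, $\beta'=-\kappa(Y+\beta)$, its derivative is
$$
-2\kappa Y^2+(6-14\kappa)Y\beta-(12\kappa-2)\beta^2 .
$$
This form is negative definite at $\kappa=0.3$ and $\kappa=0.6$. It is affine in $\kappa$, so it is uniformly negative definite between these values. For such $\kappa$, (21) gives
$$
Q'\le-cQ+CQ^2+C\sqrt Q\,(b+1/\log n).
$$

Choose a small absolute constant $Q_1>0$, and then a small absolute constant $b_1>0$. For large $n$, this inequality and (21) show that the flight cannot leave the set
$$
\{Q\le Q_1,\quad 0.3\le\kappa\le0.6,\quad b\le b_1\}.
$$
Step 3 places the flight inside this set at time 0, because $Y$, $\beta$, and $b$ are near 0, $\kappa$ is near $1/3$, and $ng>4\log n$. Within the set, $X'\ge\frac12$, so the condition $ng\ge4\log n$ persists.

Both $|\dot\zeta|$ and $|\dot\omega|=|\dot\zeta/\psi_\omega|$ increase within the set. Thus, the spacecraft never lands, and $ng=X+\operatorname{Re}\phi(w_1)$ grows without bound. However, (O2) implies $g\le\log7$. This contradiction proves the proposition. ∎

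## References

Acciarini, G., and Izzo, D. (2026). Continuous learning of gravity field irregularities around small bodies via neural Hamiltonian ODEs. arXiv:2609.12022.

Alan, A., Molnar, T. G., Daş, E., Ames, A. D., and Orosz, G. (2023). Disturbance observers for robust safety-critical control with control barrier functions. *IEEE Control Syst. Lett.* 7. arXiv:2209.08123.

Apushkinskaya, D. E., and Nazarov, A. I. (2016). A counterexample to the Hopf–Oleinik lemma (elliptic case). *Anal. PDE* 9, 439–458.

Arenas-Uribe, F., Seigler, T. M., and Hoagg, J. B. (2025). Safe landing on small celestial bodies with gravitational uncertainty using disturbance estimation and control barrier functions. arXiv:2510.05895.

Arenas-Uribe, F., Seigler, T. M., and Hoagg, J. B. (2026). Safe position and attitude control for landing on small celestial bodies with gravitational uncertainty. arXiv:2610.04816.

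Bott, M. H. P., and Smith, R. A. (1958). The estimation of the limiting depth of gravitating bodies. *Geophys. Prospect.* 6, 1–10.

Breeden, J., and Panagou, D. (2023). Robust control barrier functions under high relative degree and input constraints for satellite trajectories. *Automatica* 155, 111109.

Chruściel, P. T. (2016). Anti-gravity à la Carlotto–Schoen. arXiv:1611.01808.

Daş, E., and Murray, R. M. (2022). Robust safe control synthesis with disturbance observer-based control barrier functions. arXiv:2201.05758.

Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 297–331.

Dunham, W., Petersen, C., and Kolmanovsky, I. (2016). Constrained control for soft landing on an asteroid with gravity model uncertainty. *Proc. Amer. Control Conf.*, 5842–5847.

Karaman, S., and Frazzoli, E. (2012). High-speed flight in an ergodic forest. arXiv:1202.0253.

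Kesten, H. (1987). How long are the arms in DLA? *J. Phys. A* 20, L29–L33.

Ornik, M. (2019). Guaranteed reachability for systems with unknown dynamics. arXiv:1910.00803.

Pommerenke, C. (1975). *Univalent Functions*. Vandenhoeck & Ruprecht.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60. arXiv:1908.11097.

Wang, X., Xiao, W., and Zhang, H. (2025). Disturbance rejection control barrier functions. arXiv:2508.01601.

Widman, K.-O. (1967). Inequalities for the Green function and boundary continuity of the gradient of solutions of elliptic differential equations. *Math. Scand.* 21, 17–37.
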